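\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\mw}{\mathrm{mw}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\enc}{\trianglelefteq}

\title{Tractable Term Rewriting Advice for Learning Tree Automata:\\ A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

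\begin{document}
\maketitle

\begin{abstract}
We study which rewrite rules a tree-automata learner can use efficiently as advice, that is, for which rules one can efficiently check consistency with a tree automaton.
We introduce the \emph{meeting width} $w$ of a rule and check consistency deterministically in time $n^{O(w+1)}$ on inputs of size $n$.
For rules of bounded arity in which neither side strictly encompasses the other, this parameter is the right one: a recursively enumerable class is tractable exactly when its width is bounded (unless $\mathsf{FPT}=\mathsf{W[1]}$), and every single rule requires exponent $\Omega(w/\log w)$ (under the Exponential Time Hypothesis, ETH).
We obtain the analogous classification for positive and negative consistency of terminating rules and of variable-preserving rules.
For consistency of unrestricted rules we show that, under ETH, no computable parameter gives such a classification.
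\end{abstract}

\section{Introduction}

\paragraph{Learning with advice.}
In active automata learning~\cite{Angluin}, a learner identifies a regular language through membership and equivalence queries.
Fica and Otop~\cite{FO} for words, and Kopystia\'nski and Otop~\cite{KO} for trees, additionally give the learner a rewriting system that is known to preserve membership in the target language.
When a candidate automaton violates one of the rules, the violation yields a counterexample and an equivalence query is saved.
The central computational task is therefore \emph{consistency}: does a rule $l\to r$ preserve membership in the language of a given automaton?
\emph{Positive} and \emph{negative} consistency are the one-sided versions of this question.

\paragraph{The cost of consistency.}
It is shown in~\cite{KO} that consistency is $\mathsf{coNP}$-complete, and that it is polynomial in two cases: when the number of variables is bounded, and when $l$ is linear and $r$ is ground.
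For two linear sides, positive consistency is shown to be $\mathsf{coNP}$-complete and full consistency is left open.
We look for the exact border between tractable and intractable classes of rules.

\paragraph{The width of a rule.}
For constraint satisfaction such a border is given by treewidth~\cite{GSS,Grohe}.
Here the treewidth of the graph of subterms is not the answer.
A term with one variable can contain an arbitrarily large grid of subterms, and yet it is easy to analyse, because all the states in the grid are determined by a single state.
What matters is how much information about one group of variables can meet information about the other variables while the term is evaluated.
The meeting width measures this by cuts in a directed graph.

\paragraph{Contributions.}
For a rule $\rho$, let $w(\rho)$ be the larger of the meeting widths of its sides. We prove the following.
\begin{enumerate}
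\item Consistency of $\rho$ with an automaton $\aut$ can be decided, and a violation found, in deterministic time $|\aut|^{O(w(\rho)+1)}|\rho|^{O(1)}$.
For positive and negative consistency the same holds with a parameter $w^+(\rho)$ that measures both sides together (Section~\ref{s:upper}).
Bounded $w$ covers both tractable cases of~\cite{KO}, all linear rules, all rules whose sides have bounded treewidth, and further classes (Section~\ref{s:examples}).

\item For bounded arity, there are no other tractable recursively enumerable classes unless $\mathsf{FPT}=\mathsf{W[1]}$. Under ETH our exponent is optimal up to a logarithmic factor \emph{for each individual rule} (Section~\ref{s:lower}).
For consistency this applies to all nontrivial rules in which neither side strictly encompasses the other.
For positive and negative consistency it applies to all terminating rules, and to all nontrivial rules with the same variables on both sides.

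\item For consistency, some restriction on the rules is unavoidable. Under ETH, no computable parameter of arbitrary rules is bounded on precisely the classes on which the optimal exponent is bounded (Section~\ref{s:nested}).
\end{enumerate}

\paragraph{Related work.}
Consistency amounts to checking an identity in a finite algebra given by its tables.
Rajagopalan and Schulman~\cite{RS} gave a randomized algorithm for read-once identities.
The closest classification we know is due to Dudek et al.~\cite{Dudek}, who determine the exact conditional exponents for identities with \emph{three} variables and binary operations in which neither side is a subexpression of the other.
They ask about more variables and about the excluded identities.
Our bounds are coarser than theirs, but hold for any number of variables.

Equivalence of representations with different variable orders has been studied for branching programs~\cite{FHS,GKST} and, recently, for tree-structured circuits.
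Berkholz, Micun and Razgon~\cite{BMR} give a polynomial test for tree decision diagrams, and Micun and Berkholz~\cite{MB} give a linear-algebraic one for structured deterministic DNNF circuits.
The linear case left open in~\cite{KO} can be derived from these tests by encoding states in binary, so we do not count it among our main results.
Lemma~\ref{l:compare} adapts their technique.
Functional treewidth~\cite{ZD} and closure treewidth~\cite{Adler} also exploit functional dependencies, and give sufficient conditions for tractability.
Our cuts are the trek separators of Sullivant, Talaska and Draisma~\cite{STD}, taken in the graph of subterms, and our lower bounds follow the plans of Grohe~\cite{Grohe} and Marx~\cite{Marx}.
To our knowledge, the results for general meeting width and the classifications are new.

\section{Preliminaries}

\subsection{Terms and rules}
Terms are built from ranked symbols and variables, and \textbf{trees} are ground terms.
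A \textbf{context} $c$ is a tree with one hole, and $t\sigma$ is the instance of $t$ under a substitution $\sigma$.
A term is \textbf{linear} if no variable is repeated in it.
The \textbf{arguments} of $f(t_1,\dots,t_k)$ are $t_1,\dots,t_k$.
For a finite set $T$ of terms, $\Var(T)$ is its set of variables and $\Sub(T)$ is its set of subterms; equal subterms are identified.
The undirected graph $D(T)$ on $\Sub(T)$ joins each subterm to its arguments.
We write $t$ for the singleton $\{t\}$.

We say that $t$ \textbf{encompasses} $s$, written $s\enc t$, if a subterm of $t$ is an instance of $s$.
Two terms encompass each other exactly when they are \textbf{variants}, i.e., differ by a permutation of variables.
A \textbf{rule} $\rho$ is any pair of terms $l\to r$. Its size is $|\rho|=|l|+|r|$, and its \textbf{arity} is the largest arity of its symbols.

\subsection{Tree automata}
A deterministic bottom-up tree automaton (DFTA) $\aut$ consists of a signature, a set of states $Q$, a set of accepting states and a complete transition table $\delta$.
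We write $|\aut|$ for its size and $\lang(\aut)$ for its language.
The signature is part of the input and includes the symbols of the rule under consideration.
A DFTA can be minimized in polynomial time~\cite{tata}.
For an \textbf{assignment} $\gamma$ of states to variables, $t[\gamma]$ denotes the state to which $t$ evaluates.

\subsection{Consistency}
A rule $l\to r$ is \textbf{positively consistent} with $\lang$ if $c(l\sigma)\in\lang$ implies $c(r\sigma)\in\lang$, for all contexts $c$ and all substitutions $\sigma$ that ground both sides.
It is \textbf{negatively consistent} if it is positively consistent with the complement of $\lang$, and \textbf{consistent} if it is both.
A rewriting system has one of these properties when all its rules do, so we consider single rules.
Complementing a DFTA is trivial, so all our complexity results on positive consistency also hold for negative consistency.

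For states $q,q'$, let $q\le_\aut q'$ mean that every context accepted from $q$ is accepted from $q'$.
In a minimal DFTA this is a partial order.

\begin{lemma}[{\cite[Sections 3.1 and 3.2]{KO}}]\label{l:KO}
Let $\aut$ be a minimal DFTA. A rule $l\to r$ is consistent with $\lang(\aut)$ if and only if $l[\gamma]=r[\gamma]$ for all assignments $\gamma$.
It is positively consistent if and only if $l[\gamma]\le_\aut r[\gamma]$ for all $\gamma$.
The order $\le_\aut$ is computable in polynomial time.
\end{lemma}

The learner of~\cite{KO} builds its counterexample from a violating assignment, so our algorithms return one.

\begin{fact}\label{f:variants}
If $l$ and $r$ are variants, then $l\to r$ is positively consistent with a regular language if and only if it is consistent with it.
\end{fact}
\begin{proof}
Let $r=l\pi$ for a permutation $\pi$ of order $j$.
In the minimal DFTA, positive consistency gives $l[\gamma]\le_\aut l[\gamma\circ\pi]\le_\aut\dots\le_\aut l[\gamma\circ\pi^j]=l[\gamma]$. Hence $l[\gamma]=l[\gamma\circ\pi]=r[\gamma]$.
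\end{proof}

\subsection{Complexity assumptions}
The \textbf{exponent} $e(\rho)$ is the infimum of all $x\ge1$ such that consistency of the fixed rule $\rho$ with a given DFTA is decidable in time $O(|\aut|^x)$.
We define $e^+(\rho)$ in the same way for positive consistency.

If $\mathsf{FPT}\ne\mathsf{W[1]}$, then the existence of a clique of size $s$ in an $n$-vertex graph cannot be decided in time $g(s)n^{O(1)}$ for any computable $g$.
If ETH holds, then for some $\varepsilon>0$, 3-colourability of $n$-vertex graphs of maximum degree $4$ cannot be decided in time $O(2^{\varepsilon n})$~\cite{IPZ,Cygan}.

\section{Meeting width}\label{s:width}

In this section we define the width and show how to compute a decomposition of nearly optimal width.
Fix a finite set of terms $T$ and let $V=\Var(T)$. Disjoint paths are always vertex-disjoint.

The digraph $N(T)$ has two \textbf{copies} $u\up,u\dn$ of each $u\in\Sub(T)$ and the following arcs:
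\begin{itemize}
\item $u\up\to v\up$ and $v\dn\to u\dn$, whenever $u$ is an argument of $v$;
\item $v\up\to v\dn$, whenever $v$ is not a variable.
\end{itemize}
For variables $X$ and $Y$, a path from $X\up$ to $Y\dn$ climbs from $X$ to a subterm in which $X$ meets $Y$, and then descends to $Y$.

\begin{definition}
A \emph{cut} for $S\subseteq V$ is a set of vertices of $N(T)$ that meets every path from $S\up$ to $(V\setminus S)\dn$, possibly at an endpoint.
Let $\kappa(S)$ be the least size of such a cut.
A \emph{variable tree} on $V$ is a rooted binary tree whose leaves are the elements of $V$; we identify a node with the set of leaves below it.
Its width is the maximum of $\kappa(S)$ over its nodes $S$.
The \emph{meeting width} $\mw(T)$ is the least width of a variable tree on $V$, or $0$ if $V=\emptyset$.
\end{definition}

\begin{definition}
For a rule $\rho=(l\to r)$ we put $w(\rho)=\max(\mw(l),\mw(r))$.
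We put $w^+(\rho)=w(\rho)$ if $l$ and $r$ are variants, and $w^+(\rho)=\mw(\{l,r\})$ otherwise.
\end{definition}

By Menger's theorem, $\kappa(S)$ is the maximum number of disjoint paths from $S\up$ to $(V\setminus S)\dn$. The paths and a minimum cut are computable in polynomial time.
Note that $\kappa(V)=0$, $\kappa(\{X\})\le1$ and $\kappa(S\setminus\{X\})\le\kappa(S)+1$.

\begin{lemma}\label{l:submod}
For all $S,U\subseteq V$ we have $\kappa(S)=\kappa(V\setminus S)$ and $\kappa(S\cap U)+\kappa(S\cup U)\le\kappa(S)+\kappa(U)$.
\end{lemma}
\begin{proof}
Exchanging the two copies of each subterm and reversing all arcs maps $N(T)$ to itself, which gives the symmetry.

Call $(P,R)$ a separation for $S$ if $P\cup R$ is the set of all vertices, $S\up\subseteq P$, $(V\setminus S)\dn\subseteq R$, and no arc leads from $P\setminus R$ to $R\setminus P$.
Then $P\cap R$ is a cut for $S$.
Conversely, let $K$ be a cut and let $P_0$ be the set reachable from $S\up\setminus K$ in $N(T)-K$. Then $P_0\cup K$ and the complement of $P_0$ form a separation with intersection $K$.
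If $(P,R)$ and $(P',R')$ are separations for $S$ and $U$, then $(P\cap P',R\cup R')$ and $(P\cup P',R\cap R')$ are separations for $S\cap U$ and $S\cup U$.
Every separation satisfies $|P\cap R|=|P|+|R|-2|\Sub(T)|$, so the two new cuts have the same total size as the two old ones.
\end{proof}

A set $W\subseteq V$ is \textbf{linked} if $\kappa(U)\ge\min(|W\cap U|,|W\setminus U|)$ for every $U\subseteq V$.
Subsets of linked sets are linked.
Let $H(T)$ be $N(T)$ with an additional arc $X\dn\to X\up$ for each $X\in V$.

\begin{lemma}\label{l:linked}
A set $W$ is linked if and only if, for all disjoint $W_1,W_2\subseteq W$ of equal size, $H(T)$ has $|W_1|$ disjoint paths from $W_1\up$ to $W_2\dn$.
In time $3^{|W|}$ times a polynomial we can decide whether $W$ is linked, and find a violating set $U$ if it is not.
\end{lemma}
\begin{proof}
Suppose that $U$ violates the definition. Choose $W_1\subseteq W\cap U$ and $W_2\subseteq W\setminus U$ of size $\kappa(U)+1$.
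The additional arcs divide any path from $W_1\up$ to $W_2\dn$ into paths of $N(T)$, and one of these leads from $U\up$ to $(V\setminus U)\dn$.
So at most $\kappa(U)$ such paths are disjoint.

Conversely, suppose that the paths do not exist for some $W_1,W_2$. Compute a set $K$ of fewer than $|W_1|$ vertices that meets all paths from $W_1\up$ to $W_2\dn$.
Let $U$ consist of $W_1$ and all variables $X$ such that $X\dn$ is reachable from $W_1\up\setminus K$ in $H(T)-K$. Then $U\cap W_2=\emptyset$.
For $X\in U$, the vertex $X\up$ is in $K$ or is itself reachable, so $K$ is a cut for $U$.
Thus $U$ is a violating set.
The algorithm tries all pairs $W_1,W_2$.
\end{proof}

The next proof is the splitting argument of Oum and Seymour~\cite{OS}, specialized to $\kappa$.

\begin{lemma}\label{l:split}
Given $T$ with $V\ne\emptyset$ and $k\ge1$, in time $3^k$ times a polynomial we can find either a variable tree of width at most $k$ or a linked set of size $k$.
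\end{lemma}
\begin{proof}
We start from $V$ and repeatedly split a set $S$ with $|S|\ge2$ and $\kappa(S)\le k$ into two nonempty sets on which $\kappa$ is at most $k$.
If $\kappa(S)<k$, we split off any variable.

If $\kappa(S)=k$, take $k$ disjoint paths from $S\up$ to $(V\setminus S)\dn$ in $N(T)$, and let $W\dn$ be the set of their ends.
If $W$ is linked, we return it. Otherwise Lemma~\ref{l:linked} gives $U$ with $\kappa(U)<\min(|W\cap U|,|W\setminus U|)$.
The paths that end in $(W\setminus U)\dn$ show that $\kappa(S\cup U)\ge|W\setminus U|>\kappa(U)$, so $\kappa(S\cap U)<k$ by Lemma~\ref{l:submod}.
The same argument for $V\setminus U$ gives $\kappa(S\setminus U)<k$.
Since $\kappa(S)=k$, neither part equals $S$, and hence both are nonempty.
\end{proof}

\begin{corollary}\label{c:decomp}
Let $w=\mw(T)$. A variable tree of width at most $3w+2$ can be computed in time $2^{O(w)}$ times a polynomial.
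If $w\ge2$, then there is a linked set of size $w-1$.
\end{corollary}
\begin{proof}
Let $W$ be linked and $|W|=k\ge2$. In any variable tree, descend from the root, always into a child that has the most elements of $W$, until the current node has at most $2k/3$ of them.
This node has more than $k/3$ elements of $W$, so $w\ge k/3$.
Therefore, running Lemma~\ref{l:split} for $k=1,2,\dots$ yields a tree for some $k\le3w+2$.
For $k=w-1$ it can only yield a linked set.
\end{proof}

\section{Learning with advice of bounded width}\label{s:upper}

We now check the conditions of Lemma~\ref{l:KO} without enumerating all assignments.
First we show that a small cut gives a short linear description of partial assignments. Then we compare two terms using these descriptions.

\subsection{Deciding consistency}

Let $V$ be a finite set of variables, $F\colon Q^V\to\FF$ and $S\subseteq V$.
For $\alpha\in Q^S$, the \textbf{row} $F_\alpha$ is the function $\beta\mapsto F(\alpha\cup\beta)$ on $Q^{V\setminus S}$.
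A \textbf{sketch} of $F$ at $S$ of dimension $M$ is a map $\mathbf a\colon Q^S\to\FF^M$ such that
\[
F(\alpha\cup\beta)=\langle\mathbf a(\alpha),\mathbf b(\beta)\rangle
\]
for some map $\mathbf b\colon Q^{V\setminus S}\to\FF^M$ and all $\alpha,\beta$.
Every linear relation among the vectors $\mathbf a(\alpha)$ also holds among the rows $F_\alpha$.

\begin{lemma}\label{l:sketch}
Let $T$ consist of one or two terms, let $V\supseteq\Var(T)$, and let $\Pi\subseteq Q^T$.
Put $F(\gamma)=1$ if and only if $(t[\gamma])_{t\in T}\in\Pi$.
For $S\subseteq V$ with $\kappa(S\cap\Var(T))\le k$, the function $F$ has a sketch at $S$ of dimension at most $|\aut|^{k+2}$.
The sketch can be evaluated in time polynomial in $|\aut|^{k+2}$, $|V|$ and the size of $T$.
\end{lemma}
\begin{proof}
Take a minimum cut, and let $Z$ be the set of subterms that have a copy in it.
Let $Z'$ consist of $Z$, the arguments of members of $Z$, and $T$.
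A \emph{guess} is a map $\eta\colon Z'\to Q$ such that $\eta(z)=\delta(\eta(u_1),\dots,\eta(u_j),f)$ for each $z=f(u_1,\dots,u_j)$ in $Z$.
It is determined by one state or one transition for each member of $Z\cup T$. So there are at most $|\aut|^{k+2}$ guesses, and we can enumerate them.

For a guess $\eta$ and an assignment $\gamma$, define $\mathrm{val}(u)$ by evaluating $u$ bottom-up under $\gamma$, except that each $z\in Z$ receives the value $\eta(z)$.
Consider the following \emph{tests}:
\[
\mathrm{val}(u)=\eta(u)\ \text{ for } u\in Z'\setminus Z,
\qquad\qquad
\gamma(X)=\eta(X)\ \text{ for variables } X\in Z .
\]
The true guess $u\mapsto u[\gamma]$ passes all the tests.
Conversely, if $\eta$ passes them, then $\mathrm{val}(u)=u[\gamma]$ for all $u$, by induction on $u$.
The only case that is not immediate is a non-variable $u\in Z$. There $\eta$ agrees with $\mathrm{val}$, and so with the true values, on the arguments of $u$, and $\eta$ respects $\delta$ at $u$.
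Thus, for each $\gamma$, the true guess is the only one that passes.

For fixed $\eta$, the test for $u\in Z'\setminus Z$ reads only those variables from which $u$ can be reached by going up through subterms outside $Z$.
If it read both $X\in S$ and $Y\notin S$, then some path $X\up\to\dots\to u\up\to u\dn\to\dots\to Y\dn$ would avoid the cut.
Hence the tests can be divided into two groups, of which the first reads only $S$ and the second only $V\setminus S$.

Index the coordinates by guesses.
Let $\mathbf a(\alpha)_\eta=1$ exactly when $\eta|_T\in\Pi$ and the first group of tests is passed, and let $\mathbf b(\beta)_\eta=1$ exactly when the second group is passed.
Only the true guess can contribute to $\langle\mathbf a(\alpha),\mathbf b(\beta)\rangle$, and it contributes $F(\alpha\cup\beta)$.
\end{proof}

We say that $F$ is \textbf{$M$-sketched} if we are given a procedure that evaluates $F$, a variable tree on $V$, and, for each node, a procedure that evaluates a sketch of dimension at most $M$ at this node.
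Sketches at different nodes need not be related, which matters because the minimum cuts for different nodes are chosen independently.
The next lemma combines basis propagation in the style of Raz and Shpilka~\cite{RazS} with the transfer of relations from one decomposition to another~\cite{GKST,MB,BMR}.

\begin{lemma}\label{l:compare}
With a number of steps and procedure calls polynomial in $M$, $|Q|$ and $|V|$, we can
\begin{enumerate}
\item decide whether an $M$-sketched function is identically zero, and
\item decide whether two $M$-sketched functions on $Q^V$ are equal, even if their variable trees differ.
\end{enumerate}
If the answer is negative, we obtain a witnessing assignment.
\end{lemma}
\begin{proof}
(1) Let $G$ be the function. We compute sets $B_S\subseteq E_S\subseteq Q^S$ bottom-up along its tree.
For a leaf let $E_S=Q^S$, and for a node with children $S_1,S_2$ let $E_S=B_{S_1}\times B_{S_2}$.
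By Gaussian elimination, choose $B_S\subseteq E_S$ whose sketches form a basis of the span of the sketches of $E_S$. Then $|B_S|\le M$.
For each $\alpha\in E_S\setminus B_S$ we obtain a set $J\subseteq B_S\cup\{\alpha\}$ with $\alpha\in J$ and
\begin{equation}\label{e:rel}
\sum_{\alpha'\in J}G_{\alpha'}=0 .
\end{equation}
We record all these relations.

Let $G'$ be any function on $Q^V$ whose rows satisfy the recorded relations. We claim that at each node $S$ all rows of $G'$ are spanned by those indexed by $B_S$.
By the relations, it suffices to show that they are spanned by the rows indexed by $E_S$.
This is trivial at a leaf. At an inner node, write $G'(\alpha_1\cup\alpha_2\cup\beta)$ with $\alpha_i\in Q^{S_i}$. By induction, we can expand first $\alpha_1$ over $B_{S_1}$ and then $\alpha_2$ over $B_{S_2}$, with coefficients that do not depend on $\beta$. This proves the claim.
At the root it says that
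\begin{equation}\label{e:root}
G'\text{ is identically zero if and only if it vanishes on }B_V .
\end{equation}
Taking $G'=G$ proves (1).

(2) Let $F,G$ be the functions. Run the above procedure on $G$.
For each relation~\eqref{e:rel}, recorded at a node $S$, define
\[
F^J(\gamma)=\sum_{\alpha'\in J}F\bigl(\alpha'\cup\gamma|_{V\setminus S}\bigr)\qquad(\gamma\in Q^V).
\]
Let $U$ be a node of the tree of $F$, with sketch $\mathbf a$. The summand for $\alpha'$ has the sketch $\xi\mapsto\mathbf a(\alpha'|_{U\cap S}\cup\xi|_{U\setminus S})$ at $U$.
Concatenating these maps shows that $F^J$ is $M(M+1)$-sketched, so part (1) applies to it.

If $F^J(\gamma)\ne0$ for some $\gamma$, then $F$ and $G$ differ on one of the assignments $\alpha'\cup\gamma|_{V\setminus S}$, because the corresponding sum for $G$ is zero. We find this assignment by evaluation.
Otherwise $F$ satisfies all the recorded relations, and so does $F+G$. By~\eqref{e:root}, it remains to compare $F$ and $G$ on $B_V$.
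\end{proof}

\begin{theorem}\label{t:upper}
Given a rule $\rho$ and a DFTA $\aut$, consistency of $\rho$ with $\lang(\aut)$ is decidable in deterministic time $|\aut|^{O(w(\rho)+1)}|\rho|^{O(1)}$.
If it fails, a violating assignment for the minimal DFTA is found within the same time.
\end{theorem}
\begin{proof}
Minimize $\aut$, and let $\rho=(l\to r)$ and $V=\Var(\{l,r\})$. If $V$ is empty, evaluate both sides.
Otherwise compute variable trees for $l$ and for $r$ by Corollary~\ref{c:decomp}. Extend each to $V$ by attaching the missing variables one at a time above the root; for a ground side take any tree.
Each new node contains either all or none of the variables of the side in question, so the empty set is a cut for it.
By Lemma~\ref{l:sketch}, for every state $q$ the indicator functions of $l[\gamma]=q$ and of $r[\gamma]=q$ are $|\aut|^{3w(\rho)+4}$-sketched.
We compare them by Lemma~\ref{l:compare}(2) and conclude by Lemma~\ref{l:KO}.
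\end{proof}

\subsection{Deciding positive and negative consistency}

The transfer of linear relations is specific to equality. For the order $\le_\aut$ we decompose both sides at once.

\begin{theorem}\label{t:upperpos}
Positive consistency of $\rho$ with $\lang(\aut)$ can be decided, and a violating assignment found, in deterministic time $|\aut|^{O(w^+(\rho)+1)}|\rho|^{O(1)}$.
\end{theorem}
\begin{proof}
If the sides are variants, use Fact~\ref{f:variants} and Theorem~\ref{t:upper}. Ground rules are checked directly.
In the remaining case minimize $\aut$, and let $F(\gamma)=1$ exactly when $l[\gamma]\not\le_\aut r[\gamma]$.
By Corollary~\ref{c:decomp} and Lemma~\ref{l:sketch} for $T=\{l,r\}$, this function is $|\aut|^{3w^+(\rho)+4}$-sketched.
Apply Lemma~\ref{l:compare}(1).
\end{proof}

Thus, for advice of bounded width, the learner of~\cite{KO} can recognize in polynomial time every candidate automaton that contradicts the advice.

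\section{Advice of unbounded width}\label{s:lower}

We show that large width causes hardness for every rule of the following two kinds.
We make no assumption on how function symbols are repeated in a rule.

\begin{definition}
Let $l\ne r$. The rule $l\to r$ is
\begin{itemize}
\item \emph{unnested} if $l$ and $r$ are variants or neither encompasses the other;
\item \emph{tame} if $\Var(l)=\Var(r)$, or if $\Var(r)\subseteq\Var(l)$ and $l\not\enc r$.
\end{itemize}
\end{definition}

Every terminating rule is tame, because a new variable or an instance of $l$ in $r$ permits infinite rewriting.

\subsection{Encoding constraints in a rule}

A deterministic automaton cannot guess a value at an inner node; it can only copy the value from an argument.
This leads to the following replacement for the connected branch sets of a graph minor.

\begin{definition}
A \emph{channel} of $T$ is a nonempty set $C\subseteq\Sub(T)$ that is connected in $D(T)$ and in which every non-variable member has an argument in $C$.
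Two channels \emph{touch} if they intersect or are joined by an edge of $D(T)$.
An \emph{embedding} of a graph $G$ in $T$ assigns a channel $C_v$ to each vertex $v$, so that adjacent vertices receive touching channels.
Its \emph{load} is the maximum of $|\{v:u\in C_v\}|$ over $u\in\Sub(T)$.
\end{definition}

The union of two intersecting channels is a channel.
The \textbf{projection} of a subgraph of $H(T)$ is the set of subterms that have a copy in it.

\begin{fact}\label{f:proj}
The projection of a path in $H(T)$ between copies of variables is a channel. So is the projection of a strongly connected subgraph with at least two vertices.
\end{fact}
\begin{proof}
Each arc joins copies of equal or adjacent subterms, so the projection is connected.
Let $u$ be a non-variable. If $u\up$ is in the subgraph, then it has a predecessor there, and if $u\dn$ is in the subgraph, then it has a successor there.
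In either case this neighbour is a copy of an argument of $u$.
\end{proof}

A \textbf{constraint system} consists of a graph $G$, a domain $\{1,\dots,d\}$ with $d\ge2$, and a binary relation on the domain for each edge.
A \textbf{solution} assigns values to the vertices so that all the relations hold.
In the reduction below, each state records the subterm at which it is computed. The same bookkeeping is used in~\cite{Dudek}.

\begin{lemma}\label{l:reduction}
From an unnested (resp., tame) rule $\rho=(l\to r)$ of arity at most $m$, where $m\ge1$, one can compute $T\subseteq\{l,r\}$ with $\mw(T)=w(\rho)$ (resp., $\mw(T)=w^+(\rho)$) such that the following holds.
Given a constraint system and an embedding of its graph in $T$ with load $\lambda$, one can construct a DFTA $\aut$ of size $(|\rho|d^\lambda)^{O(m)}$ such that $\rho$ is consistent (resp., positively consistent) with $\lang(\aut)$ if and only if the system has no solution.
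The time is polynomial in this size bound and the size of the input.
\end{lemma}
\begin{proof}
We first describe the transitions for an arbitrary $T$, and then choose $T$ and the accepting states.

For $u\in\Sub(T)$ let $I(u)=\{v:u\in C_v\}$.
A partial assignment of values to vertices is \emph{valid} if it satisfies the relations of all edges within its domain.
The states are a rejecting sink $\bot$, the pairs $(u,\fail)$, and the pairs $(u,\varphi)$ with $\varphi$ a valid assignment on $I(u)$. We call the latter states \emph{good}.
To the symbols of $\rho$ we add constants $\bot$ and $(X,\varphi)$, one for each good state whose first component is a variable. Each new constant evaluates to the state of the same name.

Consider a symbol $f$ of $\rho$, of arity $j\ge0$, applied to states $(u_1,\varphi_1),\dots,(u_j,\varphi_j)$, and let $u=f(u_1,\dots,u_j)$.
\begin{itemize}
\item If $u\notin\Sub(T)$, the result is $\bot$.
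\item If $u\in\Sub(T)$, no $\varphi_i$ is $\fail$, and $\psi=\varphi_1\cup\dots\cup\varphi_j$ is a well-defined valid assignment, the result is $(u,\psi|_{I(u)})$. Here $I(u)$ is contained in the domain of $\psi$ by the definition of a channel.
\item Otherwise the result is $(u,\fail)$.
\end{itemize}
There are at most $|\rho|(d^\lambda+1)+1$ states, which gives the size bound.

The \emph{erasure} of a tree is obtained by replacing each constant $(X,\varphi)$ with $X$.
By induction, a tree reaches a state with first component $u\in\Sub(T)$ exactly when its erasure is $u$.
Call $\sigma$ \emph{proper} if it maps each $X\in\Var(T)$ to a constant of the form $(X,\varphi)$. We claim:
\begin{quote}
$(\ast)$ The system has a solution if and only if, for some proper $\sigma$, all trees $t\sigma$ with $t\in T$ reach good states.
\end{quote}
Given a solution, use its restrictions to the sets $I(X)$. Then each $u\sigma$ reaches the state that carries the restriction to $I(u)$.
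Conversely, since $\fail$ propagates upwards, each $u\sigma$ with $u\in\Sub(T)$ reaches a good state $(u,\varphi_u)$.
Adjacent members of $C_v$ give $v$ the same value, and $C_v$ is connected, so the maps $\varphi_u$ combine into one total assignment.
Let $vv'$ be an edge. As $C_v$ and $C_{v'}$ touch, either both vertices lie in $I(X)$ for a variable $X$, or both lie in the domain of $\psi$ at some non-variable subterm.
By validity, the relation of $vv'$ holds. This proves $(\ast)$.

We will always have $l\in T$ and $\Var(T)=\Var(l)$. By comparing sizes we then see that if $c(l\sigma)$ has erasure $l$, then $c$ is the empty context and $\sigma$ is proper.

\emph{Unnested rules.}
Consistency is symmetric in the two sides, so assume $\mw(l)\ge\mw(r)$. Let $T=\{l\}$, and let the good states $(l,\varphi)$ be accepting.
Suppose that there is no solution. By $(\ast)$, no tree $c(l\sigma)$ is accepted.
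If a tree $c(r\sigma)$ were accepted, its erasure would show that $r\enc l$. Then $r$ would be a variant of $l$, and the tree would have the form $c(l\sigma')$, which is impossible. So $\rho$ is consistent.
If there is a solution, take $\sigma$ from $(\ast)$ and map all other variables to $\bot$.
Then $l\sigma$ is accepted. The erasure of $r\sigma$ equals $r$ or contains $\bot$, so $r\sigma$ is rejected.

\emph{Tame rules.}
If the sides are variants, use the previous case and Fact~\ref{f:variants}.
Next suppose that $\Var(r)\subseteq\Var(l)$ and $l\not\enc r$.
Let $T=\{l,r\}$, and let the accepting states be the good states $(l,\varphi)$ together with $(r,\fail)$.
A tree $c(l\sigma)$ cannot have erasure $r$. So it is accepted exactly when $c$ is empty, $\sigma$ is proper and $l\sigma$ reaches a good state.
In that case $r\sigma$ has erasure $r$, and it is rejected exactly when it reaches a good state.
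By $(\ast)$, positive consistency fails if and only if there is a solution.

In the remaining case $\Var(l)=\Var(r)$ and $r\not\enc l$.
We apply the last construction to $r\to l$ and complement the automaton. This is correct because $l\to r$ is positively consistent with a language exactly when $r\to l$ is positively consistent with its complement.
\end{proof}

\subsection{The dichotomy}

For a parameterized reduction the load has to be constant. We obtain this from two results on directed treewidth.
A \textbf{haven} of order $h$ in a digraph $H$ assigns to each set $K$ of fewer than $h$ vertices a strong component $\beta(K)$ of $H-K$, so that $K'\subseteq K$ implies $\beta(K)\subseteq\beta(K')$.
A \textbf{bramble} is a family of strongly connected subgraphs, any two of which share a vertex or are joined by arcs in both directions.
\begin{itemize}
\item A digraph with a haven of order $h$ has directed treewidth at least $h-1$~\cite{JRST}.
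\item For every $s$, each digraph of sufficiently large directed treewidth has a bramble with at least $s$ members in which every vertex lies in at most $8$ members~\cite[Theorem 1.2]{MPRS}.
\end{itemize}

\begin{lemma}\label{l:clique}
For every $s$ there is $w$ such that the complete graph on $s$ vertices embeds with load at most $16$ in every $T$ with $\mw(T)\ge w$.
\end{lemma}
\begin{proof}
Let $H=H(T)$, and let $W$ be a linked set of size $k=\mw(T)-1\ge2$, given by Corollary~\ref{c:decomp}.
The disjoint paths of Lemma~\ref{l:linked} can be extended to end in $W_2\up$.
Indeed, for $Y\in W_2$ the vertex $Y\up$ is unused, because no path starts there and its only predecessor $Y\dn$ is the end of a path.

Let $|K|<k/4$. We claim that a strong component of $H-K$ contains more than half of $W\up$.
Suppose not. List the vertices of $K$ as singletons, followed by the strong components of $H-K$ in topological order.
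The shortest prefix of the list with at least $k/4$ elements of $W\up$ has fewer than $3k/4$ of them.
Hence there are $\lceil k/4\rceil$ disjoint paths from the rest of the list to this prefix. Each of them meets $K$, a contradiction.

Any two of these majority components intersect, so they form a haven of order $\lceil k/4\rceil$.
For large $k$ we therefore get a bramble with at least $s+8$ members that uses each vertex at most $8$ times.
Since $H$ has no cycle of length two, all one-vertex members consist of the same vertex. So at least $s$ members have two or more vertices.
By Fact~\ref{f:proj}, their projections are pairwise touching channels. Each subterm has two copies, so it lies in at most $16$ of them.
\end{proof}

\begin{theorem}\label{t:dichotomy}
Assume $\mathsf{FPT}\ne\mathsf{W[1]}$. Let $\cls$ be a recursively enumerable class of unnested (resp., tame) rules of bounded arity.
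For the problem of checking consistency (resp., positive consistency) of a given $\rho\in\cls$ with a given DFTA, the following are equivalent:
\begin{enumerate}
\item the problem is decidable in polynomial time;
\item it is decidable in time $g(|\rho|)\,|\aut|^{O(1)}$ for a computable function $g$;
\item $w$ (resp., $w^+$) is bounded on $\cls$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{t:upper} and~\ref{t:upperpos} show that (3) implies (1), and (1) clearly implies (2).
Suppose that (2) holds and (3) fails. We decide whether an $n$-vertex graph $G_0$ has a clique of size $s$.

Enumerate $\cls$, using exhaustive search on each rule, until we find a rule $\rho$ whose set $T$ from Lemma~\ref{l:reduction} admits an embedding of the complete graph on $s$ vertices with load at most $16$.
By Lemma~\ref{l:clique} the search terminates, and it depends only on $s$.
Consider the constraint system on this complete graph whose domain is the vertex set of $G_0$ and whose relations all equal the adjacency relation of $G_0$.
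It has a solution exactly when $G_0$ has a clique of size $s$.
Lemma~\ref{l:reduction} turns it into a DFTA of size $(|\rho|n^{16})^{O(1)}$.
By (2), the clique problem is fixed-parameter tractable, a contradiction.
\end{proof}

\subsection{The exponent of a single rule}

For a quantitative bound we embed large sparse graphs in one fixed rule, as Marx~\cite{Marx} does for constraint graphs.
We first route all pairs of a linked set simultaneously, using the line-embedding method of Feige, Hajiaghayi and Lee~\cite{FHL}.
We need Bourgain's theorem~\cite{Bourgain,LLR} in the following form.
For every pseudometric $\dist$ on $k\ge2$ points there is a random real-valued map $h$ such that, for all points $X,Y$,
\[
|h(X)-h(Y)|\le\dist(X,Y)\ \text{ always},\qquad
\dist(X,Y)\le O(\log k)\cdot\mathbb E\,|h(X)-h(Y)| .
\]

A \textbf{routing} of $W$ selects, for each pair $(X,Y)\in W^2$, a channel $C_{XY}$ that contains $X$ and $Y$.

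\begin{lemma}\label{l:flow}
Let $W$ be a linked set of even size $k\ge2$. There is a distribution on routings, with rational probabilities, such that
$\sum_{X,Y\in W}\Pr[u\in C_{XY}]=O(k\log k)$ for every $u\in\Sub(T)$. The hidden constant is absolute.
\end{lemma}
\begin{proof}
Consider the finite zero-sum game in which one player chooses a routing, the other chooses a subterm $u$, and the first player pays the number of pairs with $u\in C_{XY}$.
Optimal strategies can be taken rational.
By the minimax theorem, it suffices to find, for each probability distribution $\omega$ on $\Sub(T)$, a routing with $\sum_{X,Y}\omega(C_{XY})=O(k\log k)$.

Let $C_{XX}=\{X\}$. These channels contribute at most $1$ in total.
For $X\ne Y$, let $C_{XY}$ be a channel of least weight that contains $X$ and $Y$; one exists by Lemma~\ref{l:linked} and Fact~\ref{f:proj}.
Put $\dist(X,Y)=\omega(C_{XY})$ for $X\ne Y$, and $\dist(X,X)=0$.
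This is a pseudometric, since the union of intersecting channels is a channel.

Let $h\colon W\to\mathbb R$ satisfy $|h(X)-h(Y)|\le\dist(X,Y)$ for all $X,Y$.
Split $W$ into halves $W_1,W_2$ and choose $\theta$ so that $h\le\theta$ on $W_1$ and $h\ge\theta$ on $W_2$.
The disjoint paths of Lemma~\ref{l:linked} match $W_1$ with $W_2$. Their projections are channels, and each subterm lies in at most two of them. Hence
\[
\sum_{X\in W}|h(X)-\theta|=\sum_{\text{matched pairs }X,Y}|h(X)-h(Y)|\le\sum_{\text{matched pairs }X,Y}\dist(X,Y)\le2 .
\]
The triangle inequality gives $\sum_{X,Y\in W}|h(X)-h(Y)|\le4k$.
Taking the expectation over Bourgain's map, we get $\sum_{X,Y}\dist(X,Y)=O(k\log k)$.
\end{proof}

\begin{lemma}\label{l:sparse}
Fix $T$ and a linked set $W$ of even size $k\ge2$.
Every $n$-vertex graph of maximum degree $4$ can be embedded in $T$, in deterministic polynomial time, with load at most $O(n\log k/k)+b$.
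Here $b$ depends only on $T$ and $W$, and the hidden constant is absolute.
\end{lemma}
\begin{proof}
Assign a variable $X_v\in W$ to each vertex $v$, using each variable at most $\lceil n/k\rceil$ times. Initially let $C_v=\{X_v\}$.
An \emph{outcome} consists of a variable $Y\in W$ and a routing.
For each edge $vv'$ we choose an outcome, and add the \emph{piece} $C_{X_vY}$ to $C_v$ and the piece $C_{X_{v'}Y}$ to $C_{v'}$.
Each $C_v$ remains a channel, and $C_v$ and $C_{v'}$ share $Y$. So any choice of outcomes gives an embedding.

Suppose that $Y$ is uniform and the routing is drawn independently as in Lemma~\ref{l:flow}. Then the expected number of pieces that contain a given subterm $u$ is at most
\[
4\lceil n/k\rceil\cdot\frac1k\sum_{X,Y\in W}\Pr[u\in C_{XY}]=O(\lceil n/k\rceil\log k).
\]
To choose deterministically, orient the edges and group them by the pair $(X_v,X_{v'})$.
In a group of $j$ edges, use each outcome of probability $p$ at most $\lceil pj\rceil$ times.
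Then the number of pieces that contain $u$ exceeds its expectation by at most $2k^2$ times the number of outcomes, which does not depend on $n$.
The initial singletons add at most $\lceil n/k\rceil$ to the load.
\end{proof}

\begin{theorem}\label{t:eth}
Assume ETH. There are constants $c_1,c_2>0$ such that every unnested rule $\rho$ of arity $m$ with $w=w(\rho)\ge2$ satisfies
\[
c_1\,\frac{w}{m\log w}\;\le\;e(\rho)\;\le\;c_2\,w .
\]
The same holds for tame rules, with $w^+$ and $e^+$ in place of $w$ and $e$.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{t:upper} and~\ref{t:upperpos}.
Exponents are at least $1$, so for the lower bound we may assume $w\ge4$.
Take $T$ from Lemma~\ref{l:reduction}. By Corollary~\ref{c:decomp} it has a linked set of even size $k\in\{w-2,w-1\}$.

Suppose that the problem for $\rho$ is decidable in time $O(|\aut|^x)$, where $x\ge1$.
We regard 3-colourability of an $n$-vertex graph of maximum degree $4$ as a constraint system with $d=3$.
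Lemmas~\ref{l:sparse} and~\ref{l:reduction} reduce it to the problem for $\rho$ on a DFTA of size $2^{O(mn\log k/k)}$, up to a factor that depends only on $\rho$.
So 3-colourability is decidable in time $2^{O(xmn\log k/k)}$ times a polynomial in $n$, with an absolute constant in the exponent.
By ETH, $xm\log k/k$ is bounded from below by a positive absolute constant.
\end{proof}

\section{Examples of advice rewrite rules}\label{s:examples}

We now compare the meeting width with the earlier restrictions, and show how far apart $w$ and $w^+$ can be.

\begin{proposition}\label{p:examples}
If at most $j$ variables occur more than once in $t$, then $\mw(t)\le j+1$.
If $D(t)$ has treewidth $j$, then $\mw(t)\le2j+2$.
\end{proposition}
\begin{proof}
For the first claim, keep one occurrence of each variable in the syntax tree of $t$, and refine the tree spanned by these occurrences into a binary tree.
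Each non-singleton node $S$ then consists of the variables kept below some of the arguments of one occurrence of a subterm $u$.
If $X\in S$ and $Y\notin S$ both occur only once, then every path from $X\up$ to $Y\dn$ in $N(t)$ passes through $u\up$.
So we get a cut by taking $u\up$ and one copy of each repeated variable: the copy $X\up$ if $X\in S$, and $X\dn$ otherwise.

For the second claim, take a rooted binary tree decomposition of width $j$ in which each variable has its own leaf bag containing it. These leaves span a variable tree.
For each node $S$ of the latter, some bag meets all walks from $S$ to the other variables in $D(t)$. The two copies of this bag form a cut.
\end{proof}

\paragraph{Standard rules.}
All linear rules have $w\le1$, so Theorem~\ref{t:upper} includes the case left open in~\cite{KO}.
Rules with a bounded number of variables have bounded $w$ and $w^+$.
The rules for associativity, commutativity and distributivity used in the experiments of~\cite{KO} are both unnested and tame.

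\paragraph{Beyond treewidth.}
For $i,j\ge1$ let $u_{i,0}=g^i(X)$, $u_{0,j}=h^j(X)$ and $u_{i,j}=f(u_{i-1,j},u_{i,j-1})$. The graph $D(u_{j,j})$ contains a $j\times j$ grid.
Take any linear term, and replace each variable by a copy of $u_{j,j}$ in that variable.
The one-vertex cuts from the first part of the above proof remain cuts, so the meeting width is at most $1$.
The number of repeated variables and the treewidth are both unbounded on this family.

\paragraph{Transposition.}
Arrange $j^2$ variables in a $j\times j$ matrix, where $j\ge2$.
Let $s_j$ be the term $f(X_1,f(X_2,\dots f(X_{j^2},\#)\dots))$ that lists them row by row, and let $s_j'$ be the analogous term that lists them column by column.

\begin{lemma}\label{l:transpose}
We have $\mw(\{s_j,s_j'\})\ge j/2$.
\end{lemma}
\begin{proof}
As in Corollary~\ref{c:decomp}, every variable tree has a node $S$ such that both $S$ and its complement have at least $j^2/3$ variables.
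Call a row or column mixed if it meets both of these sets.
Suppose that fewer than $j/2$ rows and fewer than $j/2$ columns are mixed. Then all unmixed rows and columns lie on the same side, and the other side has fewer than $j^2/4$ variables, a contradiction.
So, by symmetry, at least $j/2$ rows are mixed.
Each of them gives a path from $S\up$ to a vertex $Y\dn$ with $Y\notin S$ that uses only the variables of this row and the subterms of $s_j$ that have them as first arguments.
These paths are disjoint.
\end{proof}

Hence the tame rules $g(s_j)\to h(s_j')$ have $w=1$ and $w^+\ge j/2$. For them consistency is polynomial, whereas under ETH positive consistency has exponent $\Omega(j/\log j)$.
For the rules $s_j\to s'_j$, whose sides are variants, both problems are polynomial.

\section{Classifying arbitrary advice}\label{s:nested}

By Theorem~\ref{t:eth}, under ETH the computable parameter $w$ is bounded on a set of unnested rules of bounded arity exactly when the exponent $e$ is.
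One may hope that a more refined parameter does the same for all rules. We show that none does, even for the terminating rules $t\to X$ in which $X$ is a variable of a non-variable term $t$. We call such rules \textbf{collapsing}.

We use McKenzie's theorem~\cite{McKenzie}: it is undecidable whether an identity over one binary symbol has a finite model with at least two elements.
We first merge two identities into one collapsing rule. The construction is a finite-model variant of the classical use of absorption laws to obtain single axioms~\cite{PQ}.
Let $\sw,p$ be new ternary symbols and let $0,1$ be new constants. Their interpretation is \textbf{standard} if $0\ne1$ and
\[
\sw(z,x,y)=\begin{cases}x&\text{if }z=0,\\ y&\text{otherwise,}\end{cases}
\qquad\qquad
p(x,y,z)=\begin{cases}z&\text{if }x=y,\\ x&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{l:merge}
From identities $l_1=r_1$ and $l_2=r_2$ one can compute a collapsing rule $t\to X$ such that every finite algebra satisfying $t=X$ satisfies both identities.
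The converse holds when the new symbols have a standard interpretation.
\end{lemma}
\begin{proof}
Rename the variables so that the following six terms share only $X$, and so that $X,Y_1,\dots,Y_6$ do not occur in the identities:
\begin{gather*}
u_1=\sw(0,X,Y_1),\quad u_2=\sw(1,Y_2,X),\quad u_3=\sw(Y_3,X,X),\quad u_4=p(X,Y_4,Y_4),\\
u_{4+i}=p\bigl(\sw(Y_{4+i},l_i,r_i),\ \sw(1,l_i,r_i),\ X\bigr)\qquad(i=1,2).
\end{gather*}
Let $t$ be the composition $u_1\circ\dots\circ u_6$ with respect to $X$.
If the interpretation is standard and both identities hold, then each $u_i$ evaluates to the value of $X$, and so does $t$.

Now let a finite algebra satisfy $t=X$.
For any values of the other variables, the terms $u_i$ define six maps whose composition is the identity. By finiteness, all six are permutations.
Each is determined by the other five, whose parameters are disjoint from its own.
So $u_i$ defines a permutation $\pi_i$ that does not depend on any variable other than $X$.
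Evaluating $\sw(0,x,x)$ and $\sw(1,x,x)$ gives $\pi_1=\pi_3=\pi_2$.

Let $x,y$ be the values of $l_i,r_i$ under some assignment, and give $X$ the value $\pi_1(y)$.
Then $u_{4+i}$ evaluates to $\pi_4(\pi_1(x))$ for $Y_{4+i}=0$, and to $\pi_4(\pi_1(y))$ for $Y_{4+i}=1$.
These two values are equal, so $x=y$.
\end{proof}

\begin{theorem}\label{t:nested}
Assume ETH. There is no computable function $\mu$ from collapsing rules of arity at most $3$ to natural numbers such that $\mu$ and $e$ are bounded on the same sets of such rules.
\end{theorem}
\begin{proof}
Let $\rho_j$ be the rule $f(s_j,s_j')\to a$, where $a$ is a new constant.
It is unnested and has arity $2$, and $w(\rho_j)\ge j/2$ by Lemma~\ref{l:transpose}. By Theorem~\ref{t:eth}, $e(\rho_j)$ tends to infinity.
For an identity $E$ over a new binary symbol, let $\rho_{E,j}$ be the rule obtained by Lemma~\ref{l:merge} from $E$ and from $\rho_j$ read as an identity.
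Call $E$ \emph{satisfiable} if it has a finite model with at least two elements.
We show that, for an absolute constant $c$,
\begin{enumerate}
\item[(a)] if $E$ is not satisfiable, then $e(\rho_{E,j})\le c$;
\item[(b)] if $E$ is satisfiable, then $e(\rho_j)\le c\cdot e(\rho_{E,j})$.
\end{enumerate}

In case (a), Lemmas~\ref{l:KO} and~\ref{l:merge} show that $\rho_{E,j}$ is consistent with a regular language exactly when its minimal DFTA has one state. So it suffices to minimize.

For (b), fix a finite model $B$ of $E$ with $|B|\ge2$. We reduce consistency of $\rho_j$ to consistency of $\rho_{E,j}$.
Minimize the given DFTA. We may assume that its set of states $Q$ has at least two elements.
Take a direct power $Q'$ of $B$ with $|Q|\le|Q'|\le|B||Q|$; it satisfies $E$.
Identify $Q$ with a subset of $Q'$, and choose a map $\nu\colon Q'\to Q$ that is the identity on $Q$.
Interpret the symbols of $\rho_j$ on $Q'$ by applying first $\nu$ to the arguments and then $\delta$.
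A non-variable term over these symbols has the same value under $\gamma$ in $Q'$ as under $\nu\circ\gamma$ in $Q$. Hence $\rho_j$ holds in $Q'$ exactly when it holds in $Q$.

Give $\sw,p,0,1$ a standard interpretation, add a constant for every element of $Q'$, and make $1$ the only accepting state.
The resulting DFTA is minimal: all states are reachable, and distinct states $q,q'$ with $q'\ne1$ are distinguished by the context $p(\,\cdot\,,q,1)$.
It has $O(|Q|^3)$ transitions.
By Lemmas~\ref{l:KO} and~\ref{l:merge}, $\rho_{E,j}$ is consistent with its language exactly when $\rho_j$ is consistent with the original language.
The degree of the polynomial that bounds the time of this reduction depends on neither $E$ nor $j$, which proves (b).

Suppose now that $\mu$ exists.
By (a), there is $b$ such that $\mu(\rho_{E,j})\le b$ for all $j$ and all unsatisfiable $E$.
On the set of rules with $\mu\le b$, the exponent is bounded by some $b'$.
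Fix $j$ with $e(\rho_j)>cb'$. By (b), every satisfiable $E$ has $e(\rho_{E,j})>b'$, and therefore $\mu(\rho_{E,j})>b$.
So $E$ is satisfiable if and only if $\mu(\rho_{E,j})>b$. This contradicts McKenzie's theorem.
\end{proof}

\section{Conclusions}
The meeting width gives one algorithmic explanation for the tractable cases of consistency found so far, and for many new ones.
Under standard assumptions and for bounded arity, it determines which classes of unnested rules admit efficient consistency checks, and which classes of tame rules admit efficient one-sided checks.
For each such rule it also determines the optimal exponent up to a logarithmic factor.
For consistency of arbitrary rules, no computable parameter can do this.

Several questions remain open. We have not closed the logarithmic gap in Theorem~\ref{t:eth}; the same gap appears in the bound for constraint satisfaction in~\cite{Marx}.
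Our dichotomy does not cover unbounded arity.
Finally, we do not know whether the classification of positive consistency extends to rules that are not tame.

\end{document}
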